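\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm,dsfont,enumerate}
\usepackage[margin=1.1in]{geometry}
\allowdisplaybreaks[1]
\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{problem}{Problem}[section]
\newcommand{\one}{\mathds{1}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\capa}{\operatorname{cap}}

\begin{document}
\title{Optimal Factor Approximation of Linear-Quadratic Graphon Mean Field Games with Common Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle
\vspace*{-12mm}
\begin{center}
\begin{minipage}{5.8in}
{\bf Abstract.}
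This paper asks how many processes driven by the common noise must be tracked to approximate the equilibrium of a scalar linear-quadratic graphon mean field game (LQ-GMFG). We consider strategies with the equilibrium feedback gain whose random offset combines $d$ scalar processes with time-independent loadings. The graphon $M$ may have infinite rank. We assume that the Riccati equation of the game is solvable at the eigenvalues of $M$ and that the coefficients are nondegenerate. We prove that the least Nash error of such strategies is $(\kappa+o(1))^{2d}\gamma_d^2$. Here $\gamma_d$ is the distance from $M^{d+1}\one$ to the span of $M\one,\dots,M^d\one$, and $\kappa$ is the logarithmic capacity of the set of reciprocals of the complex parameters at which the Riccati equation blows up. Over $[-1,1]$-valued graphons with a fixed solvability margin, the worst error is $((\kappa^2+o(1))/(2d))^d$. On every finite graph with such a margin and $n$ agents in equal clusters, about $\log n/\log\log n$ processes give an $O(1/n)$-Nash equilibrium. In a network security example, spectral truncation has error at least of order $d^{-5}$, while the optimal error is $d^{-(4+o(1))d}$.
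\end{minipage}
\end{center}

\section{Introduction}

Mean field games \cite{HMC,LL} describe many agents who interact through a population average. When the interaction follows a large dense network, the average is weighted by a graphon \cite{Lovasz}, and one obtains the graphon mean field games (GMFGs) of Caines and Huang \cite{CH}; see also Lacker and Soret \cite{LS}. In the linear-quadratic case the equilibrium equations split along the eigenfunctions of the graphon. This was used by Gao et al.\ \cite{GTC,GCH} and by Aurell et al.\ \cite{ACL}.

Xu, Gou, Huang and Gao \cite{XGHG} added a common noise to this model. For graphons of finite rank they solved the limit game and constructed $\epsilon$-Nash equilibria for finite populations. More recently, Chen and Shi \cite{CS} proved well-posedness and obtained approximate equilibria for general LQ-GMFGs with common noise under monotonicity conditions. Liu and Firoozi \cite{LF} treated linear-quadratic games with common noise in Hilbert spaces, and Djete \cite{Djete} proved existence for nonlinear non-exchangeable games with common noise.

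For a graphon of rank $d$, the strategy in \cite{XGHG} consists of a feedback on the agent's own state, a deterministic term, and a linear combination of $d$ scalar processes driven by the common noise. We call these processes \emph{factors} and their node-dependent coefficients \emph{loadings}. The deterministic term can be prepared in advance, whereas the factors have to be updated during play. For graphons of infinite rank, \cite[Remark 4.2 and Example 4.1]{XGHG} suggests keeping the leading eigenfunctions, as does \cite{GCH} in the absence of common noise. Error bounds for related low-rank reductions were given by Klopp and Noskov \cite{KN} for static games and by Masuda and Eldo \cite{ME} for graphon dynamics. Those bounds involve the operator norm of the error in the graphon, or its discarded singular values. This leaves a basic question open: \emph{how close to equilibrium can the agents get with $d$ factors, if both the factors and the loadings may be chosen freely?} We know of no earlier study of this question.

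The present paper answers it for the scalar model of \cite{XGHG}. We assume that the Riccati equation is solvable at the eigenvalues of the graphon (Assumption \ref{as:solv}) and that the control and the common noise are both present. The lower bounds also need a nondegeneracy condition on the coefficients (Assumption \ref{as:nd}). There are three main results.

Firstly, the least Nash error $\epsilon_d$ with $d$ factors satisfies
\[
\epsilon_d=(\kappa+o(1))^{2d}\,\gamma_d^2
\]
for each such graphon $M$, both for the average agent and for the worst agent (Theorem \ref{th:main}). The number $\gamma_d$ is the distance, in $L^2$ or $L^\infty$ respectively, from $M^{d+1}\one$ to the span of $M\one,\dots,M^d\one$. It depends only on the network. The number $\kappa$ is the logarithmic capacity of the set of all $1/\lambda$ such that the Riccati equation with the \emph{complex} parameter $\lambda$ blows up within the horizon. It does not depend on the network.

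Secondly, the worst value of $\epsilon_d$ over $[-1,1]$-valued graphons with a fixed solvability margin is $((\kappa^2+o(1))/(2d))^d$ (Theorem \ref{th:worst}). So the error decays faster than exponentially, with no assumption on the rank or smoothness of the graphon.

Thirdly, on a finite graph with $N$ nodes, clusters $\cC_l$ and a fixed margin, the square root of the least error differs from its mean field value by $O(n_*^{-1/2})$, where $n_*=N\min_l|\cC_l|$ (Theorem \ref{th:finite}). It follows that about $\log n_*/\log\log n_*$ factors yield an $O(1/n_*)$-Nash equilibrium.

Our upper bound combines known ideas from numerical analysis. These are the superlinear convergence of Krylov methods for compact operators \cite{Winther,Moret} and the skeleton approximation of the Cauchy kernel \cite{Oseledets,DKS}, which is related to singular value bounds for Sylvester equations \cite{BT}. Capacities are also known to govern widths of classes of analytic functions \cite{Widom} and norms of polynomials in an operator \cite{Halmos,Nevanlinna}. Most of the work here goes into the matching lower bound for each individual graphon. A shock at time $s$ restarts the game on $[s,T]$. A Wronskian identity recovers, from the response to that shock, the resolvent of $M$ at every parameter that blows up at time $s$. An interpolation argument then shows that this recovery loses nothing on the exponential scale.

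Section 2 collects facts on graphons and polynomials. Section 3 formulates and solves the approximation problem for the limit game. Section 4 treats finite populations, Section 5 works out a network security example, and Section 6 concludes.

\medskip
\noindent\emph{Notation}: Throughout, $p\in\{2,\infty\}$ and $p'$ is the conjugate exponent. The norm of $L^p[0,1]$, real or complex, is $\|\cdot\|_p$. We write $\langle\phi,\psi\rangle=\int_0^1\phi\psi\,d\alpha$, and $\one$ is the constant function $1$. For a polynomial $P$ regarded as having degree at most $n$, its reversal is $P^*(w)=w^nP(1/w)$. For a monic polynomial, $n$ is its degree.

\section{Preliminaries}

As in \cite{XGHG}, a graphon is a symmetric measurable function $M:[0,1]^2\to[-1,1]$. The same letter denotes its integral operator on $L^2[0,1]$, which is compact and self-adjoint, with spectrum $\sigma(M)$. The squares of its eigenvalues sum to at most $1$, and
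\begin{equation}\label{smooth}
\|My\|_\infty\le\|y\|_2\le\|y\|_p .
\end{equation}
Functions of $M$ are defined by the spectral theorem. The next lemma controls them on $L^p$.

\begin{lemma}\label{le:calc}
Let $0<r\le1$. Let $h$ be a function on $\sigma(M)\cup\{|\lambda|\le r\}$, continuous on the closed disc and holomorphic in its interior, with $|h|\le L$. Then $\|h(M)y\|_p\le(3L/r)\|y\|_p$.
\end{lemma}
\begin{proof}
Write $h(\lambda)=h(0)+\lambda h_1(\lambda)$. We have $|h_1|\le2L/r$ where $|\lambda|\ge r$, and hence also in the disc by the maximum principle. By \eqref{smooth}, $\|h(M)y\|_p\le L\|y\|_p+\|h_1(M)y\|_2$.
\end{proof}

Let $v\triangleq M\one$ be the degree function. We define the \emph{Lanczos numbers} of $M$ by
\[
\gamma_{d,p}(M)\triangleq\min\{\|P(M)v\|_p:\ P\text{ monic of degree }d\}.
\]
Taking real parts shows that a real polynomial attains the minimum. By \eqref{smooth}, $\gamma_{d,p}$ is nonincreasing in $d$. The following bound is the usual mechanism behind superlinear convergence (cf.\ \cite{Winther,Moret}).

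\begin{lemma}\label{le:gamma}
For every graphon and every $d\ge1$, $\gamma_{d,2}\le\gamma_{d,\infty}\le(2d)^{-d/2}$.
\end{lemma}
\begin{proof}
If $\one,M\one,\dots,M^d\one$ are linearly dependent, then $\gamma_{d,\infty}=0$. Otherwise orthonormalize them into $\phi_0,\dots,\phi_d$ and put $\beta_j=\langle M\phi_{j-1},\phi_j\rangle$. There is a monic $P$ of degree $d$ with $P(M)\one=\beta_1\cdots\beta_d\,\phi_d$. By \eqref{smooth}, $\gamma_{d,\infty}\le\beta_1\cdots\beta_d$. The Hilbert--Schmidt norm of $M$ is at most $1$, so $2\sum_j\beta_j^2\le1$. The inequality of arithmetic and geometric means finishes the proof.
\end{proof}

This bound is sharp on the exponential scale.

\begin{proposition}\label{pr:ext}
Let $0<\delta\le1/2$. For all sufficiently large even $m$ there is a graphon $M$ of operator norm at most $2m^{-1/2}$ such that
\[
\gamma_{d,2}(M)\ge\frac{\delta}{4m}\Big(\frac{(1-\delta)^3}{2m}\Big)^{d/2},\qquad 0\le d<m .
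\]
\end{proposition}
\begin{proof}
The construction is given in the Appendix.
\end{proof}

Let $\capa(F)$ be the logarithmic capacity of a nonempty compact set $F\subset\mathbb C$. We use the following facts \cite[Chapter 5]{Ransford}.
\begin{enumerate}
\item[(C1)] Every monic $q$ of degree $m$ has $\max_F|q|\ge\capa(F)^m$. The $m$th root of the least value of $\max_F|q|$ tends to $\capa(F)$.
\item[(C2)] $\capa(F\cap\{|w|\ge r_0\})\to\capa(F)$ as $r_0\downarrow0$.
\item[(C3)] An arc has positive capacity. The capacity of a segment is a quarter of its length.
\end{enumerate}
If $F$ is infinite, points $w_1,\dots,w_m\in F$ maximizing $\prod_{i<j}|w_i-w_j|$ are called Fekete points. Put $q(w)=\prod_j(w-w_j)$. Maximality and (C1) give
\begin{equation}\label{fekete}
|q'(w_j)|=\max_{w\in F}\prod_{i\ne j}|w-w_i|\ge\capa(F)^{m-1}.
\end{equation}

We also need the skeleton identity (cf.\ \cite{Oseledets,DKS}). For monic $P$ and $q$ of the same degree $m$,
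\begin{equation}\label{skel}
\frac{P^*(w)}{1-w\lambda}=\frac{\mathcal B(w,\lambda)}{q^*(\lambda)}+\frac{q(w)P(\lambda)}{(1-w\lambda)q^*(\lambda)},\qquad
\mathcal B(w,\lambda)\triangleq\frac{P^*(w)q^*(\lambda)-q(w)P(\lambda)}{1-w\lambda}.
\end{equation}
The numerator of $\mathcal B$ vanishes when $w\lambda=1$. Hence $\mathcal B$ is a polynomial of degree less than $m$ in each variable.

\section{Factor approximation of LQ-GMFGs with common noise}

In this section we define the least Nash error of $d$-factor strategies in the limit game and determine its asymptotics.

\subsection{Limit problems and factor strategies}

We use the model of \cite{XGHG}. The generic agent at node $\alpha\in[0,1]$ has state and cost
\begin{align}
dx_t^\alpha&=(Ax_t^\alpha+Bu_t^\alpha+Dz_t^\alpha)dt+\Sigma\,dW_t^\alpha+\Sigma_0\,dW_t^0,\label{state}\\
J(u^\alpha,z^\alpha)&=E\Big\{\int_0^T\big[Q(x_t^\alpha-\nu_t^\alpha)^2+R(u_t^\alpha)^2\big]dt+Q_T(x_T^\alpha-\nu_T^\alpha)^2\Big\},\qquad \nu^\alpha=H(z^\alpha+\eta).\label{cost}
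\end{align}
The coefficients are real constants with $Q,Q_T\ge0$ and $R>0$. \emph{We assume $B\Sigma_0\ne0$ throughout.} The initial state $x_0^\alpha$ and the Brownian motions $W^\alpha,W^0$ are independent. The function $\mu(\alpha)=Ex_0^\alpha$ is measurable, $|\mu|\le C_\mu$ and $\operatorname{Var}(x_0^\alpha)\le C_\sigma$. Controls are square integrable and progressively measurable for the filtration of $(x_0^\alpha,W^\alpha,W^0)$. The graphon field is $z_t=M\bar x_t$, where $\bar x_t^\alpha=E[x_t^\alpha|\mathcal F_t^{W^0}]$.

Put $b=B^2/(2R)$, let $f$ solve $\dot f-bf^2+2Af+2Q=0$ with $f_T=2Q_T$, and set
\[
a_t=A-bf_t,\qquad c_t=Df_t-2QH,\qquad \bar c=-2Q_TH.
\]
Let $\mathbb H$ be the Hilbert space of $\mathcal F^{W^0}$-progressively measurable processes $\xi$ with $E\int_0^T|\xi_t|^2dt<\infty$. An \emph{offset} is an element $g$ of $\mathbb L^p\triangleq L^p([0,1];\mathbb H)$, whose norm is again written $\|\cdot\|_p$. It defines the strategies
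\begin{equation}\label{strategy}
u_t^\alpha=-\frac B{2R}(f_tx_t^\alpha+g_t^\alpha).
\end{equation}
The resulting field is $z=z(g)=M\bar x$, where $\bar x$ solves the linear equation in $L^2[0,1]$
\begin{equation}\label{mean}
d\bar x_t=[(a_t+DM)\bar x_t-bg_t]dt+\Sigma_0\one\,dW_t^0,\qquad\bar x_0=\mu .
\end{equation}
Given this field, let $\hat g$ solve the backward equation
\begin{equation}\label{bsde}
d\hat g_t^\alpha=(-a_t\hat g_t^\alpha-c_tz_t^\alpha+2QH\eta)dt+\hat q_t^\alpha dW_t^0,\qquad\hat g_T^\alpha=\bar c\,(z_T^\alpha+\eta).
\end{equation}
It\^o's formula for $\frac12f_tx_t^2+\hat g_t^\alpha x_t$ shows that every control $u$, with state $x$, satisfies
\begin{equation}\label{square}
J(u,z^\alpha)=J_0^\alpha+R\,E\int_0^T\Big|u_t+\frac B{2R}(f_tx_t+\hat g_t^\alpha)\Big|^2dt,
\end{equation}
where $J_0^\alpha$ does not depend on $u$. So every best response has the form \eqref{strategy}. The most that agent $\alpha$ can gain by deviating from \eqref{strategy} is $e^\alpha(g)=\frac b2\|g^\alpha-\hat g^\alpha\|_{\mathbb H}^2$. We define the \emph{Nash error}
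\[
\cE_p(g)\triangleq\frac b2\|g-\hat g\|_p^2 .
\]
It is the average of $e^\alpha(g)$ for $p=2$ and its essential supremum for $p=\infty$.

\begin{definition}\label{de:factor}
An offset has $d$ factors if
\[
g_t^\alpha=\bar g_t^\alpha+\sum_{l=1}^d\phi_l(\alpha)\,\xi_t^l
\]
with a deterministic $\bar g\in\mathbb L^p$, real loadings $\phi_l\in L^p[0,1]$ and factors $\xi^l\in\mathbb H$.
\end{definition}

The factors need not be Gaussian or Markovian. The equilibrium offsets of \cite{XGHG} for kernels of rank $d$ have $d$ factors. Hence the definition covers the strategies obtained by replacing $M$ with such a kernel, for instance a spectral truncation or a model with $d$ blocks.

\begin{problem}
Determine the behaviour as $d\to\infty$ of $\epsilon_{d,p}(M)\triangleq\inf\{\cE_p(g):\ g\text{ has $d$ factors}\}$.
\end{problem}

\subsection{The blow-up set of the Riccati equation}

We allow a complex parameter $\lambda$ in the Riccati equation of \cite{XGHG}:
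\begin{equation}\label{ric}
\dot K=b\lambda K^2-(2a_t+D\lambda)K-c_t,\qquad K(T,\lambda)=\bar c .
\end{equation}
Its solution is $K=G/X$, where $X(t,\lambda)$ and $G(t,\lambda)$ solve
\begin{equation}\label{lin}
\dot X=(a_t+D\lambda)X-b\lambda G,\qquad\dot G=-a_tG-c_tX,\qquad X(T,\lambda)=1,\quad G(T,\lambda)=\bar c .
\end{equation}
These two functions are jointly holomorphic for $\lambda\in\mathbb C$ and $t$ near $[0,T]$, and they have no common zero. Thus \eqref{ric} is solvable on $[0,T]$ exactly when $\lambda$ belongs to the open set
\[
\mathcal O\triangleq\{\lambda\in\mathbb C:\ X(s,\lambda)\ne0\text{ for all }s\in[0,T]\}.
\]
Since $X(s,0)>0$, this set contains $0$. We define the \emph{blow-up set} and its capacity by
\[
\cS\triangleq\{0\}\cup\{1/\lambda:\ \lambda\notin\mathcal O\},\qquad\kappa\triangleq\capa(\cS).
\]
The set $\cS$ is compact and symmetric about the real axis. It does not depend on the graphon.

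\begin{assumption}\label{as:solv}
Equation \eqref{ric} is solvable on $[0,T]$ for every eigenvalue $\lambda$ of $M$.
\end{assumption}

For $0<\tau<1$, let $\cW(\tau)$ be the set of graphons with \emph{margin} $\tau$, meaning that $|1-w\lambda|\ge\tau$ for all $w\in\cS$ and $\lambda\in\sigma(M)$. By compactness, Assumption \ref{as:solv} holds if and only if $M\in\cW(\tau)$ for some $\tau$.

\begin{remark}\label{re:suff}
Assumption \ref{as:solv} is Assumption 3.3 of \cite{XGHG} without the restriction to finite rank. The function $\Theta=f+\lambda K$ solves
\begin{equation}\label{theta}
-\dot\Theta=(2A+D\lambda)\Theta-b\Theta^2+2Q(1-H\lambda),\qquad\Theta_T=2Q_T(1-H\lambda).
\end{equation}
For real $\lambda$ with $H\lambda\le1$ this is a control Riccati equation with nonnegative weights, so $\lambda\in\mathcal O$. The monotonicity condition of \cite{XGHG} forces $H\lambda\le0$ at every eigenvalue, and therefore also implies Assumption \ref{as:solv}.
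\end{remark}

The next assumption is used only for lower bounds. It fails only when $D\ne0$, $f$ is constant and $DQ_T=QH$.

\begin{assumption}\label{as:nd}
Either $D=0$, or $c$ is not identically zero on $[0,T]$.
\end{assumption}

On the triangle $\Delta=\{(t,s):0\le s\le t\le T\}$, and for $\lambda\in\mathcal O$, put
\[
\Xi(t,s,\lambda)=\frac{X(t,\lambda)}{X(s,\lambda)},\qquad\Gamma(t,s,\lambda)=\frac{G(t,\lambda)}{X(s,\lambda)} .
\]
From now on, $C$ denotes a constant that depends only on the coefficients, $T$, $C_\mu$, $C_\sigma$, $\tau$ and the auxiliary parameters in force. A constant $C_M$ may also depend on $M$. Neither depends on $d$.

\begin{proposition}\label{pr:stab}
Let $M\in\cW(\tau)$. There is an equilibrium offset $g^\star\in\mathbb L^\infty$, and
\begin{gather}
g_t^\star=Eg_t^\star+\Sigma_0\int_0^t\Gamma(t,s,M)v\,dW_s^0,\label{kernel}\\
C^{-1}\|g-g^\star\|_p^2\le\cE_p(g)\le C\|g-g^\star\|_p^2\quad\text{for all }g\in\mathbb L^p,\qquad\|g^\star\|_\infty\le C.\label{stab}
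\end{gather}
\end{proposition}
\begin{proof}
The spectra of the graphons in $\cW(\tau)$ lie in one compact subset of $\mathcal O$. So $K_t=K(t,M)$ has norm at most $C$ on $L^2[0,1]$. Solve
\begin{align*}
\dot\Phi_t&=-(a_t-bMK_t)\Phi_t+2QH\eta\one,&\Phi_T&=\bar c\,\eta\one,\\
dz_t^\star&=[(a_t+DM-bMK_t)z_t^\star-bM\Phi_t]dt+\Sigma_0v\,dW_t^0,&z_0^\star&=M\mu,
\end{align*}
and set $g^\star=Kz^\star+\Phi$. Then $z(g^\star)=z^\star$. By \eqref{ric}, $g^\star$ solves \eqref{bsde} with $z=z^\star$, so it is an equilibrium offset. The propagator of the equation for $z^\star$ is $\Xi(t,s,M)$, which gives \eqref{kernel}. Since $|z_t^\alpha|\le\|\bar x_t\|_2$, the standard estimate for \eqref{bsde} gives $\|g^\star\|_\infty\le C$.

For an offset $g$, put $h=g-\hat g$, $y=\hat g-g^\star$ and $\zeta=z(g)-z^\star$. The same estimate, applied to differences in \eqref{mean} and \eqref{bsde}, gives
\begin{equation}\label{yinf}
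\|y\|_\infty\le C\|g-g^\star\|_2 .
\end{equation}
This proves the upper bound for $\cE_p(g)$. By \eqref{ric}, the process $\psi=y-K\zeta$ satisfies, for some martingale $\mathcal M$,
\begin{align*}
d\psi_t&=[-(a_t-bMK_t)\psi_t+bMK_th_t]dt+d\mathcal M_t,&\psi_T&=0,\\
\dot\zeta_t&=(a_t+DM-bMK_t)\zeta_t-bM(\psi_t+h_t),&\zeta_0&=0.
\end{align*}
Hence $\|\psi\|_2+\|\zeta\|_2\le C\|h\|_2$. As $g-g^\star=h+\psi+K\zeta$, we get $\|g-g^\star\|_2\le C\|h\|_2$. Now \eqref{yinf} yields $\|g-g^\star\|_p\le\|h\|_p+\|y\|_\infty\le C\|h\|_p$.
\end{proof}

The capacity vanishes only in trivial cases, and it is explicit when the agents are coupled only through their costs.

\begin{proposition}\label{pr:kappa}
\begin{enumerate}[(i)]
\item If $\kappa=0$, then $\cS=\{0\}$ and either $K\equiv0$ or $K\equiv D/b$. In this case $\epsilon_{1,p}(M)=0$ for every graphon.
\item If $D=0$ and $H(Q+Q_T)\ne0$, then $\cS$ is the real segment from $0$ to $1/\lambda_*$, where $\lambda_*$ is the point of $\mathbb R\setminus\mathcal O$ closest to $0$. Thus $\kappa=1/(4|\lambda_*|)$.
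\end{enumerate}
\end{proposition}
\begin{proof}
(i) Suppose that $X(s_0,\lambda_0)=0$ with $s_0\in[0,T]$. At this point $\partial_tX=-b\lambda_0G\ne0$. So the zeros of $X$ nearby form the graph of a holomorphic function $t=t(\lambda)$. This function is not constant, because $X(s_0,0)\ne0$. The preimage of $[0,T]$ therefore contains an arc, and $\kappa>0$ by (C3).

Hence $\kappa=0$ implies that each $X(t,\cdot)$ has no zero. It has exponential type by Gronwall's inequality, so it is the exponential of an affine function. Then $\dot X/X=a_t+D\lambda-b\lambda K$ is affine in $\lambda$, and $K$ does not depend on $\lambda$. Equation \eqref{ric} now forces $K(bK-D)=0$, so $K\equiv0$ or $K\equiv D/b$. In both cases $\Gamma$ does not depend on $\lambda$, and \eqref{kernel} has one factor.

(ii) The function $\widetilde G=fX+\lambda G$ satisfies
\[
\dot X=AX-b\widetilde G,\qquad \partial_t\widetilde G=-A\widetilde G-2Q(1-H\lambda)X,\qquad \widetilde G(T,\lambda)=2Q_T(1-H\lambda).
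\]
If $X(s,\lambda)=0$, integrating the derivative of $\overline X\widetilde G$ over $[s,T]$ gives
\[
2(1-H\lambda)\Big(Q_T+Q\int_s^T|X|^2dt\Big)=-b\int_s^T|\widetilde G|^2dt .
\]
So $\lambda$ is real and $H\lambda\ge1$. For real $\lambda$, the solution of \eqref{theta} can only escape to $-\infty$, and by comparison it is nonincreasing in $H\lambda$. Thus the complement of $\mathcal O$ is a closed half-line or is empty. If it were empty, (i) would give $K\equiv0$ and then $QH=Q_TH=0$.
\end{proof}

For example, let $A=D=Q=0$. Then $X=1+2bQ_T(1-H\lambda)(T-t)$, and
\[
\kappa=\frac{|H|B^2Q_TT}{4(R+B^2Q_TT)} .
\]

\subsection{Polynomial estimates}

Fix $\tau\in(0,1)$ and $\delta\in(0,1/2]$. We first make some choices that do not depend on the graphon. By (C1) there is a monic $q_\circ$, of some degree $m_\circ\ge1$, with $|q_\circ|<(\kappa+\delta)^{m_\circ}$ on $\cS$. As $\cS$ is symmetric, we may take $q_\circ$ real. Put
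\[
U=\{w:\ |q_\circ(w)|<(\kappa+\delta)^{m_\circ},\ \operatorname{dist}(w,\cS)<\tau/2\}.
\]
Let $\cL$ be a cycle in $U\setminus\cS$ with winding number $1$ on $\cS$ and $0$ outside $U$. Choose $\rho\ge1$ so that $U$ and the zeros of $q_\circ$ lie in $\{|w|\le\rho\}$, and set $r=\delta/(4\rho)$. For $n=jm_\circ+i$ with $0\le i<m_\circ$, let $q_n(w)=w^iq_\circ(w)^j$. Then
\begin{equation}\label{cheb}
|q_n|\le C(\kappa+\delta)^n\quad\text{on }\cL .
\end{equation}
Any monic $q$ of degree $m$ with zeros in $\{|w|\le\rho\}$ satisfies
\begin{equation}\label{qstar}
(1-\delta)^m\le|q^*(\lambda)|\le(1+\delta)^m\quad\text{for }|\lambda|\le r .
\end{equation}

Now let $M\in\cW(\tau)$. For $w\in U$ and $\lambda\in\sigma(M)$ we have $|1-w\lambda|\ge\tau/2$. If $h$ is holomorphic on $\mathcal O$, then $h(1/w)$ is holomorphic outside $\cS$, including at infinity. The residue theorem, applied outside $\cL$ for each $\lambda\in\sigma(M)$, gives
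\begin{equation}\label{cauchy}
h(M)=\frac1{2\pi\mathrm i}\oint_{\cL}h(1/w)\,(1-wM)^{-1}\frac{dw}w .
\end{equation}

Let $\Pi$ be the spectral projection of $M$ for $[-r,r]$. Write
\[
v=v_0+v_1+\dots+v_k,\qquad v_0=\Pi v,
\]
where $v_1,\dots,v_k$ are nonzero eigenfunctions with distinct eigenvalues $\lambda_1,\dots,\lambda_k$ of modulus greater than $r$. All the $v_i$ are real and bounded, and $k\le r^{-2}$. When a function of $M$ acts on the range of $\Pi$, we set the function to zero outside the disc $\{|\lambda|\le r\}$. Lemma \ref{le:calc} then needs a bound only on that disc.

Abbreviate $\gamma_n=\gamma_{n,p}(M)$, and define $\gamma_n^0$ in the same way with $v_0$ in place of $v$. Put $\omega(\lambda)=\prod_{i=1}^k(\lambda-\lambda_i)$. For every polynomial $P$ we have $P(M)v_0=\Pi P(M)v$ and $(\omega P)(M)v=\omega(M)P(M)v_0$. So Lemma \ref{le:calc} gives
\begin{equation}\label{shift}
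\gamma_n^0\le C\gamma_n,\qquad\gamma_{n+k}\le C\gamma_n^0 .
\end{equation}

\begin{lemma}\label{le:move}
Let $P\ne0$ have degree at most $n$. There is a monic $\widetilde P$ of degree $n$, with zeros in $\{|\theta|\le\delta/\rho\}$ and real if $P$ is real, such that
\[
|P^*(w)|\,\|\widetilde P(M)v_0\|_p\le C(1+\delta|w|/\rho)^n\|P(M)v_0\|_p\qquad\text{for }|w|\le\rho .
\]
\end{lemma}
\begin{proof}
Up to a constant, $P$ is a product of $n$ factors $\ell$, each equal to $\lambda-\theta$ or to $1$. The corresponding factor $\ell^*$ of $P^*$ is $1-\theta w$ or $w$. Put $\tilde\ell=\ell$ if $\ell=\lambda-\theta$ with $|\theta|\le\delta/\rho$, and $\tilde\ell=\lambda$ otherwise. Let $\widetilde P$ be the product of the $\tilde\ell$. We claim that
\[
|\ell^*(w)\tilde\ell(\lambda)/\ell(\lambda)|\le1+\delta|w|/\rho\qquad\text{for }|\lambda|\le r .
\]
This is clear when $\tilde\ell=\ell$. For $\ell=1$ it follows from $\rho r\le1$. For $|\theta|>\delta/\rho=4r$ it follows from $(1+\rho|\theta|)r\le|\theta|/2\le|\lambda-\theta|$. Apply Lemma \ref{le:calc} to $P^*(w)\widetilde P/P$, which is holomorphic on the disc after cancellation.
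\end{proof}

Take $w=0$ and a real minimizer for $\gamma_n^0$. We obtain a real monic polynomial $P_n$ of degree $n$ with
\begin{equation}\label{Pn}
\|P_n(M)v_0\|_p\le C\gamma_n^0,\qquad(1-\delta)^n\le|P_n^*(w)|\le(1+\delta)^n\quad\text{for }|w|\le\rho .
\end{equation}

We prove the lower bounds in two regimes at once. The first is uniform in the graphon, and the second gives the exact rate for a fixed graphon.
\begin{enumerate}
\item[(U)] $d\ge1$ and $n=d$. The constants $C$ do not depend on $M\in\cW(\tau)$.
\item[(F)] $M$ is fixed, $d$ is sufficiently large, and $n=d-k$. The constants $C$ may depend on $M$.
\end{enumerate}

\begin{lemma}\label{le:chris}
Let $P$ have degree at most $d$. Let $q$ be monic of degree at most $d+1$, with zeros in $\cS$, and put $y=q^*(M)^{-1}P(M)v$. In both regimes,
\[
|P^*(w)|\,\gamma_n^0\le C(1+\delta)^{2d}\|y\|_p\qquad\text{for }|w|\le\rho .
\]
\end{lemma}
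\begin{proof}
In regime (U), $P(M)v_0=q^*(M)\Pi y$ has norm at most $C(1+\delta)^d\|y\|_p$, by \eqref{qstar} and Lemma \ref{le:calc}. Lemma \ref{le:move} gives the claim.

In regime (F) we may assume $\|y\|_p<|P^*(w)|\gamma_{d-k}^0$. Projecting $P(M)v=q^*(M)y$ on the eigenspace of $\lambda_i$, we find
\[
\Big|\frac{P(\lambda_i)}{P^*(w)}\Big|\le\frac{(1+\rho)^{d+1}\gamma_{d-k}^0}{\|v_i\|_2},\qquad1\le i\le k .
\]
By \eqref{shift} and Lemma \ref{le:gamma}, the $d$th root of the right side tends to zero. The left side is a product of $d$ factors. Each is either $1/|w|\ge1/\rho$, or
\[
\frac{|\lambda_i-\theta|}{|1-\theta w|}\ge\frac{|\lambda_i-\theta|}{1+\rho+\rho|\lambda_i-\theta|}
\]
for a zero $\theta$ of $P$. Therefore $P$ has a zero $\theta_i$ with $|\theta_i-\lambda_i|=o(1)$ as $d\to\infty$, uniformly in $P$, $q$ and $w$.

For large $d$ the $\theta_i$ are distinct and stay a fixed distance away from the disc $\{|\lambda|\le r\}$. Write $P=P_{\rm out}P_{\rm in}$, where $P_{\rm out}=\prod_{i=1}^k(\lambda-\theta_i)$ and $P_{\rm in}$ has degree at most $n=d-k$. Then $|P^*(w)|\le C_M|P_{\rm in}^*(w)|$, and
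\[
\|P_{\rm in}(M)v_0\|_p=\|(q^*/P_{\rm out})(M)\Pi y\|_p\le C_M(1+\delta)^d\|y\|_p .
\]
Apply Lemma \ref{le:move} to $P_{\rm in}$.
\end{proof}

With $q=1$, $w=0$ and a minimizer $P$ for $\gamma_d$, regime (F) gives
\begin{equation}\label{noshift}
\gamma_{d-k}^0\le C_M(1+\delta)^{2d}\gamma_d\qquad\text{for large }d .
\end{equation}

\subsection{The optimal Nash error}

We begin with the construction of good offsets.

\begin{proposition}\label{pr:up}
For all $M\in\cW(\tau)$ and $n\ge0$,
\[
\epsilon_{n+k,p}(M)^{1/2}\le C\Big(\frac{\kappa+\delta}{(1-\delta)^2}\Big)^n\gamma_n^0 .
\]
\end{proposition}
\begin{proof}
Let $V$ be the span of the $n+k$ bounded real functions
\[
v_1,\dots,v_k\qquad\text{and}\qquad M^jq_n^*(M)^{-1}v_0,\quad0\le j<n .
\]
Use \eqref{skel} with $P=P_n$ and $q=q_n$. For $w\in\cL$, it expresses $(1-wM)^{-1}v_0$ as a complex linear combination of these functions plus the remainder
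\[
\frac{q_n(w)}{P_n^*(w)}\,(1-wM)^{-1}q_n^*(M)^{-1}P_n(M)v_0 .
\]
By \eqref{cheb}, \eqref{qstar}, \eqref{Pn} and Lemma \ref{le:calc}, the remainder has norm at most $C(\kappa+\delta)^n(1-\delta)^{-2n}\gamma_n^0$. Insert this decomposition into \eqref{cauchy} with $h=\Gamma(t,s,\cdot)$, add $\sum_{i\ge1}\Gamma(t,s,\lambda_i)v_i$, and take real parts. We obtain a continuous function $\Gamma_V:\Delta\to V$ with
\[
\sup_\Delta\|\Gamma(t,s,M)v-\Gamma_V(t,s)\|_p\le C(\kappa+\delta)^n(1-\delta)^{-2n}\gamma_n^0 .
\]
The offset $g_t=Eg_t^\star+\Sigma_0\int_0^t\Gamma_V(t,s)dW_s^0$ has $n+k$ factors. By \eqref{kernel} and the It\^o isometry, $\|g-g^\star\|_p$ obeys the same bound. Now use \eqref{stab}.
\end{proof}

\begin{remark}
Suppose that the zeros $\theta_1,\dots,\theta_n$ of $P_n$ are simple. A small perturbation achieves this when $\gamma_n^0>0$. Lagrange interpolation of $\mathcal B(w,\cdot)$ then gives
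\[
\Gamma_V(t,s)=\sum_{i=1}^k\Gamma(t,s,\lambda_i)v_i+\sum_{j=1}^n\Gamma(t,s,\theta_j)\,q_n^*(\theta_j)\,q_n^*(M)^{-1}\prod_{i\ne j}\frac{M-\theta_i}{\theta_j-\theta_i}\,v_0 .
\]
The factor attached to a node $\theta$ is $K(t,\theta)\zeta_t$, where $d\zeta_t=(a_t+D\theta-b\theta K(t,\theta))\zeta_tdt+\Sigma_0dW_t^0$ and $\zeta_0=0$. A conjugate pair of nodes gives two real factors. So each node costs one scalar Riccati equation and one scalar linear SDE, as in \cite{XGHG}, but the nodes need not be eigenvalues.

If $\mu$ is constant, the proof of Proposition \ref{pr:stab} shows that $Eg_t^\star$ is a multiple of $\one$ plus $h(t,M)v$, with $h(t,\cdot)$ holomorphic on $\mathcal O$. The proof above applies to $h$ as well. In that case the deterministic term can be taken in $V+\mathbb R\one$ with the same error bound.
\end{remark}

For the converse, we recover resolvents of $M$ from the equilibrium.

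\begin{lemma}\label{le:wr}
If $s\in[0,T]$, $X(s,\zeta)=0$ and $\lambda\in\mathcal O$, then
\[
\frac{G(s,\zeta)}{\zeta-\lambda}=\int_s^Te^{-D\zeta(t-s)}G(t,\zeta)\big[D\,\Xi(t,s,\lambda)-b\,\Gamma(t,s,\lambda)\big]dt .
\]
\end{lemma}
\begin{proof}
Put $\mathcal V_t=X(t,\lambda)G(t,\zeta)-G(t,\lambda)X(t,\zeta)$. By \eqref{lin},
\[
\dot{\mathcal V}_t=D\zeta\,\mathcal V_t+(\lambda-\zeta)G(t,\zeta)\big[DX(t,\lambda)-bG(t,\lambda)\big].
\]
Multiply by $e^{-D\zeta(t-s)}$ and integrate, using $\mathcal V_T=0$ and $\mathcal V_s=X(s,\lambda)G(s,\zeta)$.
\end{proof}

\begin{proposition}\label{pr:low}
Let Assumption \ref{as:nd} hold, let $\delta<\kappa$ and let $M\in\cW(\tau)$. In both regimes (U) and (F),
\[
\epsilon_{d,p}(M)^{1/2}\ge C^{-1}\Big(\frac{\kappa-\delta}{(1+\delta)^4}\Big)^d\gamma_n^0 .
\]
\end{proposition}
\begin{proof}
We may assume $\gamma_n^0>0$. By (C2), choose $r_0>0$ so that $F=\cS\cap\{|w|\ge r_0\}$ has capacity at least $\kappa-\delta$. Let $g$ have $d$ factors, and let $V$ be the complex span of its loadings. Write $|y|_V$ for the $L^p$ distance from $y$ to $V$, and set
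\[
Y(w)=(1-wM)^{-1}v,\qquad\varrho=\max_{w\in F}|Y(w)|_V .
\]
Since $Y=v+wMY$, the map $Y:U\to L^\infty[0,1]$ is continuous.

\emph{Step 1: a lower bound for $\varrho$.} Take $d+1$ Fekete points $w_0,\dots,w_d$ of $F$, and let $q$ be the monic polynomial with these zeros. Let $y_j\in V$ be nearest to $Y(w_j)$. As $\dim V\le d$, there is a relation $\sum_j\sigma_jy_j=0$, and after relabelling and scaling $\max_j|\sigma_j|=\sigma_0=1$. Then $y=\sum_j\sigma_jY(w_j)$ has norm at most $(d+1)\varrho$. Moreover,
\[
y=q^*(M)^{-1}P(M)v,\qquad P(\lambda)=\sum_j\sigma_j\prod_{i\ne j}(1-w_i\lambda),\qquad P^*(w_0)=q'(w_0).
\]
By \eqref{fekete}, Lemma \ref{le:chris} and $d+1\le C(1+\delta)^d$,
\begin{equation}\label{rho}
\varrho\ge C^{-1}\Big(\frac{\kappa-\delta}{(1+\delta)^3}\Big)^d\gamma_n^0 .
\end{equation}

\emph{Step 2: an upper bound on the cycle.} Put $m=n+k\le d+r^{-2}$ and $P=\omega P_n$. Now let $w_1,\dots,w_m$ be $m$ Fekete points of $F$, let $q$ be the monic polynomial with these zeros, and let $\ell_j$ be their Lagrange basis polynomials. Interpolating $\mathcal B(\cdot,\lambda)$ at the $w_j$ in \eqref{skel} gives
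\[
P^*(w)Y(w)=\sum_{j=1}^mP^*(w_j)\ell_j(w)Y(w_j)+q(w)(1-wM)^{-1}q^*(M)^{-1}\omega(M)P_n(M)v_0 .
\]
For $w\in\cL$ we have
\[
|P^*(w)|\ge(\tau/2)^k(1-\delta)^n,\quad|P^*(w_j)|\le(1+\rho)^m,\quad|\ell_j(w)|\le\Big(\frac{2\rho}{\kappa-\delta}\Big)^{m-1},\quad|q(w)|\le(2\rho)^m.
\]
Together with \eqref{qstar}, \eqref{Pn} and Lemma \ref{le:calc}, these bound $|Y(w)|_V$ by a multiple of $\varrho+\gamma_n^0$ that is at most exponential in $d$. In view of \eqref{rho}, there is $L>1$, independent of $d$, $g$ and $M$, with
\begin{equation}\label{doubling}
\max_{w\in\cL}|Y(w)|_V\le CL^d\varrho .
\end{equation}

\emph{Step 3: a scalar kernel.} By duality there are $w_\circ\in F$ and $\psi\in L^{p'}[0,1]$ such that
\[
\|\psi\|_{p'}\le1,\qquad\langle\psi,V\rangle=0,\qquad|\langle\psi,Y(w_\circ)\rangle|\ge\varrho/2 .
\]
For $p=\infty$ this uses that the finite-dimensional space $V$ is weak-$*$ closed. Define on $\Delta$
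\[
\varphi(t,s)=\langle\psi,\Gamma(t,s,M)v\rangle,\qquad\chi(t,s)=\langle\psi,\Xi(t,s,M)v\rangle .
\]
The process $\langle\psi,g\rangle$ is deterministic. By \eqref{kernel}, the variance of $\langle\psi,g_t^\star\rangle$ is $\Sigma_0^2\int_0^t|\varphi(t,s)|^2ds$. Hence
\begin{equation}\label{var}
\|g-g^\star\|_p\ge\|\langle\psi,g-g^\star\rangle\|_{\mathbb H}\ge|\Sigma_0|\,\|\varphi\|_{L^2(\Delta)} .
\end{equation}
Each $(t,s)$-derivative of $\Gamma(t,s,1/w)$ is bounded on $\Delta\times\cL$. So \eqref{cauchy} and \eqref{doubling} give
\begin{equation}\label{Cj}
\|\varphi\|_{C^j(\Delta)}\le C_jL^d\varrho\qquad\text{for every }j,
\end{equation}
where $L$ does not depend on $j$.

\emph{Step 4: recovery of the resolvent.} We claim that
\begin{equation}\label{chi}
|D|\,\|\chi\|_{C^0(\Delta)}\le C\|\varphi\|_{C^2(\Delta)} .
\end{equation}
Let $D\ne0$. By \eqref{lin}, $c_t\chi=-(\partial_t+a_t)\varphi$, which proves the claim if $c$ has no zero in $[0,T]$. Suppose that $c_{t_0}=0$. Then $f$ is not constant, by Assumption \ref{as:nd}. Since $f$ solves a scalar autonomous equation, $\dot f$ never vanishes, and $|c_t|\ge|t-t_0|/C$. The function $c_t\chi$ has Lipschitz constant at most $C\|\varphi\|_{C^2(\Delta)}$. It vanishes at $(t_0,\min\{s,t_0\})\in\Delta$, which is within $\sqrt2|t-t_0|$ of $(t,s)$. This proves \eqref{chi}.

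Put $\zeta=1/w_\circ$ and choose $s$ with $X(s,\zeta)=0$. The zeros of $X$ with $s\in[0,T]$ and $|\zeta|\le1/r_0$ form a compact set on which $G$ does not vanish. So $|G(s,\zeta)|\ge1/C$. Substitute $M$ for $\lambda$ in Lemma \ref{le:wr}, apply both sides to $v$, and pair with $\psi$. Since $(\zeta-M)^{-1}v=w_\circ Y(w_\circ)$, \eqref{chi} gives
\begin{equation}\label{recover}
\varrho\le C\|\varphi\|_{C^2(\Delta)} .
\end{equation}

\emph{Step 5: interpolation.} Let $\|\cdot\|_{j,2}$ be the $L^2$ Sobolev norm of order $j$ on $\Delta$. For $j>4$, the Sobolev embedding and interpolation inequalities \cite[Theorems 4.12 and 5.2]{AF} state that
\[
\|\varphi\|_{C^2(\Delta)}\le C\|\varphi\|_{4,2}\le C_j\|\varphi\|_{L^2(\Delta)}^{1-4/j}\|\varphi\|_{j,2}^{4/j} .
\]
With \eqref{Cj} and \eqref{recover}, this yields $\|\varphi\|_{L^2(\Delta)}\ge C_j^{-1}L^{-4d/(j-4)}\varrho$. Fix $j$ so large that $L^{4/(j-4)}\le1+\delta$. The proposition now follows from \eqref{rho}, \eqref{var} and \eqref{stab}.
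\end{proof}

We can now prove the two main results of this section.

\begin{theorem}\label{th:main}
Let $B\Sigma_0\ne0$, let Assumption \ref{as:nd} hold, and let $p\in\{2,\infty\}$.
\begin{enumerate}[(i)]
\item Let $M$ satisfy Assumption \ref{as:solv}. If $\gamma_{d,p}(M)>0$ for all $d$, then
\[
\lim_{d\to\infty}\Big(\frac{\epsilon_{d,p}(M)}{\gamma_{d,p}(M)^2}\Big)^{1/(2d)}=\kappa .
\]
If $\gamma_{d,p}(M)=0$ for some $d$, then $\epsilon_{d,p}(M)=0$ for that $d$.
\item Let $0<\tau<1$ and $\kappa_+>\kappa$. There are $C$ and $k_0$ such that, for all $M\in\cW(\tau)$ and $d\ge1$,
\[
\epsilon_{d+k_0,p}(M)\le C\kappa_+^{2d}\,\gamma_{d,p}(M)^2 .
\]
This part does not need Assumption \ref{as:nd}.
\item Let $0<\tau<1$ and $0<\kappa_-<\kappa$. There are $C$ and $k_0$ such that, for all $M\in\cW(\tau)$ and $d\ge1$,
\[
\epsilon_{d,p}(M)\ge C^{-1}\kappa_-^{2d}\,\gamma_{d+k_0,p}(M)^2 .
\]
\end{enumerate}
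\end{theorem}
\begin{proof}
For (ii) and (iii), take $\delta$ small and $k_0=\lfloor r^{-2}\rfloor\ge k$. Use Proposition \ref{pr:up}, Proposition \ref{pr:low} in regime (U), inequalities \eqref{shift}, and the monotonicity of $\epsilon_{d,p}$ and $\gamma_{d,p}$ in $d$.

For (i), Proposition \ref{pr:up} with $n=d-k$ and \eqref{noshift} bound the upper limit by $(\kappa+\delta)(1+\delta)^2(1-\delta)^{-2}$. If $\kappa>0$, Proposition \ref{pr:low} in regime (F) and \eqref{shift} bound the lower limit from below by $(\kappa-\delta)(1+\delta)^{-4}$. Let $\delta\to0$. Finally, if $\gamma_{d,p}=0$, the span of $v,\dots,M^{d-1}v$ is invariant under $M$. By \eqref{kernel}, $g^\star$ itself then has $d$ factors.
\end{proof}

Apply part (ii) with a number between $\kappa$ and $\kappa_+$, and use Lemma \ref{le:gamma}. For the finitely many small $d$, use $\epsilon_{d,p}\le\cE_p(0)\le C$. We obtain, without Assumption \ref{as:nd},
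\begin{equation}\label{universal}
\epsilon_{d,p}(M)\le C\Big(\frac{\kappa_+^2}{2d}\Big)^d\qquad\text{for all }M\in\cW(\tau),\ d\ge1 .
\end{equation}

\begin{theorem}\label{th:worst}
Let $B\Sigma_0\ne0$ and let Assumption \ref{as:nd} hold. For every $\tau\in(0,1)$ and $p\in\{2,\infty\}$,
\[
\lim_{d\to\infty}\ d\sup_{M\in\cW(\tau)}\epsilon_{d,p}(M)^{1/d}=\frac{\kappa^2}2 .
\]
In particular, if $\kappa>0$, the least number of factors that guarantees Nash error $\epsilon$ on all of $\cW(\tau)$ is asymptotic to $\log(1/\epsilon)/\log\log(1/\epsilon)$ as $\epsilon\to0$.
\end{theorem}
\begin{proof}
The upper bound is \eqref{universal}. For the lower bound, let $0<\kappa_-<\kappa$ and take $k_0$ from Theorem \ref{th:main}(iii). Let $m$ be the even number in $\{d+k_0+1,d+k_0+2\}$. For large $d$, the graphon of Proposition \ref{pr:ext} lies in $\cW(\tau)$, because its operator norm tends to zero. Theorem \ref{th:main}(iii) shows that the lower limit is at least $(1-\delta)^3\kappa_-^2/2$, where $\delta$ is the parameter of Proposition \ref{pr:ext}. Let $\delta\to0$ and $\kappa_-\to\kappa$. The last assertion follows by taking logarithms.
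\end{proof}

\section{$\epsilon$-Nash equilibrium}

We now transfer these results to the finite population game of \cite{XGHG}. Let $[m_{ll'}]$ be a symmetric $N\times N$ matrix with entries in $[-1,1]$. Node $l$ carries a nonempty cluster $\cC_l$ of agents. Agent $i\in\cC_l$ has dynamics \eqref{state} and cost \eqref{cost}, with her own noise $W^i$ and with the field
\[
\tilde z_t^l=\frac1N\sum_{l'=1}^N\frac{m_{ll'}}{|\cC_{l'}|}\sum_{j\in\cC_{l'}}x_t^j .
\]
All initial states and Brownian motions are independent. For $i\in\cC_l$ we have $Ex_0^i=\mu_l$, $|\mu_l|\le C_\mu$ and $\operatorname{Var}(x_0^i)\le C_\sigma$. Let $M^{[N]}$ and $\mu^{[N]}$ be the step functions of $[m_{ll'}]$ and $(\mu_l)$ on the uniform partition of $[0,1]$, and put
\[
n_*\triangleq N\min_l|\cC_l| .
\]
For equal clusters, $n_*$ is the number of agents.

A step offset $g=(g^1,\dots,g^N)$ prescribes $u^i=-\frac B{2R}(fx^i+g^l)$ to agent $i\in\cC_l$. Let $\mathcal U$ be the Hilbert space of square integrable processes that are progressively measurable for the filtration of all initial states and noises. Let $\tilde e^i(g)$ be the supremum of what agent $i$ gains by switching to a control in $\mathcal U$ while the others keep their feedback laws. The profile is an $\epsilon$-Nash equilibrium in the sense of \cite{XGHG} if and only if $\max_i\tilde e^i(g)\le\epsilon$.

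\begin{definition}
The number $\tilde\epsilon_d$ is the infimum of $\max_i\tilde e^i(g)$ over step offsets $g$ with $d$ factors.
\end{definition}

Below, $z^l$, $\hat g^l$, $e^l(g)$ and $\cE_\infty(g)$ refer to the limit game with data $M^{[N]}$ and $\mu^{[N]}$.

\begin{proposition}\label{pr:fin}
Let $M^{[N]}\in\cW(\tau)$. For every step offset $g$ and every $i\in\cC_l$,
\[
\big|\tilde e^i(g)^{1/2}-e^l(g)^{1/2}\big|\le Cn_*^{-1/2}+Cn_*^{-1}\cE_\infty(g)^{1/2}.
\]
\end{proposition}
\begin{proof}
Write the control of agent $i$ as $-\frac B{2R}(fx^i+g^l)+h$. As $h$ ranges over $\mathcal U$, so does this control. Her cost is the squared norm of
\[
\big(\sqrt Q\,(x^i-\nu^i),\ \sqrt R\,u^i,\ \sqrt{Q_T}\,(x_T^i-\nu_T^i)\big)\in\mathcal U\times\mathcal U\times L^2(\Omega).
\]
This vector has the form $\widetilde Z+\widetilde{\mathcal T}h$ with $\widetilde{\mathcal T}$ linear. Let $Z+\mathcal Th$ be the same vector when $\tilde z^l$ is replaced by $z^l$ in her dynamics and cost. Identity \eqref{square} remains valid in the larger filtration, and it gives
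\[
\|Z+\mathcal Th\|^2=J_0+R\,\Big\|h-\frac B{2R}(g^l-\hat g^l)\Big\|_{\mathcal U}^2 .
\]
In particular, $\|\mathcal Th\|^2=R\|h\|_{\mathcal U}^2$. Let $\mathcal P$ and $\widetilde{\mathcal P}$ be the orthogonal projections onto the closures of the ranges of $\mathcal T$ and $\widetilde{\mathcal T}$. Minimizing over $h$, we get
\begin{equation}\label{proj}
e^l(g)=\|\mathcal PZ\|^2,\qquad\tilde e^i(g)=\|\widetilde{\mathcal P}\widetilde Z\|^2 .
\end{equation}

The differences $\zeta^{l'}=\tilde z^{l'}-z^{l'}$ satisfy
\[
\zeta_t^{l'}=\mathcal N_t^{l'}+\int_0^t\Big[a_s\zeta_s^{l'}+\frac DN\sum_{l''}m_{l'l''}\zeta_s^{l''}+\frac{Bm_{l'l}}{N|\cC_l|}h_s\Big]ds,
\]
where
\[
\mathcal N_t^{l'}=\frac1N\sum_{l''}\frac{m_{l'l''}}{|\cC_{l''}|}\sum_{j\in\cC_{l''}}(x_0^j-\mu_{l''}+\Sigma W_t^j).
\]
By independence, $E|\mathcal N_t^{l'}|^2\le C/n_*$. The difference $\xi$ between the two states of agent $i$ solves $\dot\xi=a_t\xi+D\zeta^l$ with $\xi_0=0$. Apply Gronwall's inequality to $\max_{l'}E|\zeta_t^{l'}|^2$, separately for the part driven by $\mathcal N$ and the part driven by $h$. This gives
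\[
\|\widetilde Z-Z\|\le Cn_*^{-1/2},\qquad\|\widetilde{\mathcal T}-\mathcal T\|\le Cn_*^{-1}.
\]
For large $n_*$ the operator $\widetilde{\mathcal T}$ is therefore uniformly bounded below. The formula $\widetilde{\mathcal P}=\widetilde{\mathcal T}(\widetilde{\mathcal T}^\top\widetilde{\mathcal T})^{-1}\widetilde{\mathcal T}^\top$ then gives $\|\widetilde{\mathcal P}-\mathcal P\|\le C/n_*$. For bounded $n_*$ this estimate is trivial. Finally, \eqref{stab} gives $\|Z\|\le C(1+\|g\|_\infty)\le C(1+\cE_\infty(g)^{1/2})$. The claim follows from \eqref{proj}.
\end{proof}

\begin{theorem}\label{th:finite}
Let $B\Sigma_0\ne0$, $0<\tau<1$ and $M^{[N]}\in\cW(\tau)$. The following hold with constants independent of $N$, the graph, the cluster sizes and $d$.
\begin{enumerate}[(i)]
\item For all $d\ge1$, $\big|\tilde\epsilon_d^{\,1/2}-\epsilon_{d,\infty}(M^{[N]})^{1/2}\big|\le Cn_*^{-1/2}$.
\item For every $\kappa_+>\kappa$ and all $d\ge1$, there is an $\epsilon$-Nash equilibrium with $d$ factors and
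\[
\epsilon\le C\Big[\Big(\frac{\kappa_+^2}{2d}\Big)^d+\frac1{n_*}\Big].
\]
In particular, for every $\delta>0$, $\lceil(1+\delta)\log n_*/\log\log n_*\rceil$ factors give $\epsilon=O(1/n_*)$ as $n_*\to\infty$.
\end{enumerate}
\end{theorem}
\begin{proof}
In the limit game for $M^{[N]}$, average an offset over each interval of the partition. This leaves $z$ and the step function $\hat g$ unchanged. It increases neither the number of factors nor $\|g-\hat g\|_\infty$. So $\epsilon_{d,\infty}=\epsilon_{d,\infty}(M^{[N]})$ is also the infimum over step offsets. Take the maximum over $i$ and the infimum over $g$ in Proposition \ref{pr:fin}. We obtain
\[
(1-C/n_*)\,\epsilon_{d,\infty}^{1/2}-Cn_*^{-1/2}\le\tilde\epsilon_d^{\,1/2}\le(1+C/n_*)\,\epsilon_{d,\infty}^{1/2}+Cn_*^{-1/2},
\]
where the left inequality is trivial if $n_*<C$. Since $\epsilon_{d,\infty}\le C$, this proves (i). Part (ii) follows from (i) and \eqref{universal}.
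\end{proof}

By (i), the lower bound of Theorem \ref{th:main}(iii) also carries over to the finite game under Assumption \ref{as:nd}, down to errors of order $1/n_*$.

\begin{remark}
Suppose that $M^{[N]}\to M$ in the cut norm and that $M$ satisfies Assumption \ref{as:solv}. The convergence then holds in operator norm (see \cite[Lemma 8.12]{Lovasz}), so the $M^{[N]}$ have a common margin for large $N$. Thus Theorem \ref{th:finite} needs no finite rank and no row-wise convergence, and it allows one agent per node. The bound in \cite[Theorem 4.1]{XGHG} is at least of order $(\min_l|\cC_l|)^{-1/2}$. On the other hand, the strategies there use only the limit data, while ours are computed from the finite graph and its initial means. For games without a network, decentralized $O(1/n)$-Nash equilibria for $n$ agents were obtained by Huang and Yang \cite{HY}.
\end{remark}

\section{An application example in network security}

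In the network security model of \cite[Section 5]{XGHG}, the state is a user's safety level, the control is her spending on protection, and $W^0$ is a disturbance felt across the network. The factors can be viewed as indices that an operator computes and broadcasts to all users. We keep the parameters of that model:
\[
A=D=\eta=\Sigma_0=1,\qquad B=R=H=2,\qquad Q=Q_T=\tfrac32 .
\]
Then $b=1$, $f\equiv3$, $c\equiv-3$ and $\bar c=-6$. Assumption \ref{as:nd} holds. Since $\bar c\notin\{0,D/b\}$, Proposition \ref{pr:kappa} gives $\kappa>0$.

For the network we take the uniform attachment graphon $M(\alpha,\alpha')=1-\max\{\alpha,\alpha'\}$, which is the infinite rank example of \cite{XGHG}. Its eigenvalues and eigenfunctions \cite{GCH} are
\[
\lambda_l=\frac4{(2l-1)^2\pi^2},\qquad\phi_l(\alpha)=\sqrt2\cos\frac{(2l-1)\pi\alpha}2,\qquad l\ge1,
\]
and $\langle\one,\phi_l\rangle^2=2\lambda_l$. As $H\lambda_l<1$, Assumption \ref{as:solv} holds for every horizon by Remark \ref{re:suff}.

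Consider first any offset with loadings $\phi_1,\dots,\phi_d$, such as the one given by spectral truncation. Since $\Gamma(T,T,\lambda)=-6$, the norm of $\Gamma(\cdot,\cdot,\lambda)$ in $L^2(\Delta)$ is bounded below on $[0,\lambda_1]$. By \eqref{kernel} and \eqref{stab},
\[
\cE_p(g)\ge C^{-1}\sum_{l>d}\lambda_l^2\langle\one,\phi_l\rangle^2\ge C^{-1}d^{-5}.
\]

We now compute the optimal error. The function $y=M\phi$ solves $-y''=\phi$ with $y'(0)=y(1)=0$. So for $j\ge1$, $M^j\one$ is an even polynomial of degree $2j$ that vanishes at $1$ and has leading coefficient $(-1)^j/(2j)!$. It follows that $(2d+2)!\,\gamma_{d,p}$ is the least $L^p[0,1]$ norm of an even monic polynomial of degree $2d+2$ vanishing at $1$.

The monic Legendre polynomial gives a lower bound. Its squared $L^2[0,1]$ norm is $\prod_{j=1}^{2d+2}j^2/(4j^2-1)\ge4^{-2d-2}$. The monic Chebyshev polynomial of degree $2d$, multiplied by $\alpha^2-1$, gives an upper bound. Hence
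\[
\frac{4^{-d-1}}{(2d+2)!}\le\gamma_{d,p}\le\frac{2\cdot4^{-d}}{(2d+2)!} .
\]
Theorem \ref{th:main}(i) and Stirling's formula yield, for $p=2$ and $p=\infty$,
\[
\lim_{d\to\infty}d^4\,\epsilon_{d,p}(M)^{1/d}=\frac{e^4\kappa^2}{256}.
\]
To reach Nash error $\epsilon$ with the leading eigenfunctions as loadings, the operator needs at least a constant times $\epsilon^{-1/5}$ indices. With optimal loadings, the number needed is asymptotic to $\frac14\log(1/\epsilon)/\log\log(1/\epsilon)$.

\section{Conclusions and future work}

Under Assumptions \ref{as:solv} and \ref{as:nd}, we have determined the least Nash error of $d$-factor strategies in scalar LQ-GMFGs with common noise, up to a factor $e^{o(d)}$ when $\kappa>0$. The network enters through its Lanczos numbers. The dynamics and costs enter through the capacity of the blow-up set. We have also found the sharp worst case over signed graphons and transferred the bounds to finite populations.

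Several questions remain. Our lower bound does not cover the exceptional coefficients with $D\ne0$ and $c\equiv0$. It also does not cover loadings that vary in time. The extremal graphons take both signs, so the worst-case constant for nonnegative graphons may be smaller. Finally, for vector-valued states one has to determine which part of the blow-up set is excited by the common noise and visible in the controls.

\section*{Appendix}
\textbf{The proof of Proposition \ref{pr:ext}}
\begin{proof}
Let $\mathbf J$ be the adjacency matrix of the path on $m$ vertices, and put $\beta^2=(1-\delta)/(2m)$. Since $m$ is even, the eigenvalues of $\beta\mathbf J$ are $\pm s_1,\dots,\pm s_{m/2}$ with $s_j>0$. They satisfy
\[
s_j^2\le4\beta^2\le\frac2m,\qquad\sum_js_j^2=\beta^2(m-1)<\frac{1-\delta}2 .
\]

We first realize this spectrum by a graphon. Fix an integer $N_0\ge2/\delta$ and assume $m\ge4N_0^2/\delta$. The squares of the $N_0\times N_0$ grid that lie strictly above the diagonal of $[0,1]^2$ have total area at least $(1-\delta/2)/2$. Fill them one after another with vertical strips of areas $s_1^2,s_2^2,\dots$, moving to a new square when the next strip does not fit. Each square wastes less than $2/m$, so the total waste is less than $N_0^2/m\le\delta/4$. Hence all the strips fit. We obtain disjoint rectangles $I_j\times I_j'$ above the diagonal with $|I_j||I_j'|=s_j^2$.

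The endpoints of the $I_j$ and $I_j'$ cut $[0,1]$ into finitely many intervals. Let $\mathsf r_i$ equal, on each of them, a rescaled copy of the $i$th Rademacher function. The functions $y_j=\one_{I_j}\mathsf r_{2j-1}$ and $y_j'=\one_{I_j'}\mathsf r_{2j}$ are mutually orthogonal and have mean zero. Set
\[
M_0(\alpha,\alpha')=\sum_j\big[y_j(\alpha)y_j'(\alpha')+y_j'(\alpha)y_j(\alpha')\big].
\]
The terms have disjoint supports, so $|M_0|\le1$. The nonzero eigenvalues of $M_0$ are $\pm s_j$, and $M_0\one=0$. Thus the range of $M_0$ has an orthonormal basis $\phi_1,\dots,\phi_m$ in which $M_0$ has matrix $\beta\mathbf J$. In particular, $\beta\phi_1=M_0(\phi_2-\phi_4+\dots\pm\phi_m)$. By \eqref{smooth}, $\|\phi_1\|_\infty\le\beta^{-1}\sqrt{m/2}\le2m$.

Now define
\[
M(\alpha,\alpha')=(1-\delta)M_0(\alpha,\alpha')+\frac\delta{4m}\big[\phi_1(\alpha)+\phi_1(\alpha')\big].
\]
Then $|M|\le1$, and the operator norm of $M$ is at most $2\beta+\delta/(4m)\le2m^{-1/2}$. In the orthonormal system $\one,\phi_1,\dots,\phi_m$ the operator $M$ is tridiagonal, with off-diagonal entries $\delta/(4m),(1-\delta)\beta,\dots,(1-\delta)\beta$. We have $v=\frac\delta{4m}\phi_1$. So every monic $P$ of degree $d<m$ satisfies
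\[
\langle P(M)v,\phi_{d+1}\rangle=\frac\delta{4m}\big((1-\delta)\beta\big)^d,
\]
which proves the claim.
\end{proof}

\end{document}
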